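\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title[Iteration complexity of ASHBM]{On the iteration complexity of adaptive stochastic heavy ball momentum for solving linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The adaptive stochastic heavy ball momentum (ASHBM) method of Zeng, Han, Su, and Xie solves a consistent linear system without tuning, and it becomes a conjugate gradient (CG) method when there is no sampling noise. In this paper, we determine when it keeps the acceleration of CG. Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $A^\top A$, and let $\omega$ be the ratio of the largest to the \emph{mean} eigenvalue. We consider high-dimensional systems whose spectrum has no large gaps, a random initial error, and batches large enough for tuned momentum to accelerate. We prove that ASHBM needs $\Theta((\sqrt\kappa+\omega)\log(1/\varepsilon))$ iterations to reach a small accuracy $\varepsilon$. The term $\omega$ does not decrease with the batch size: larger batches only postpone the slowdown. In particular, there are systems on which ASHBM needs $\Omega(\kappa)$ iterations to reach a constant accuracy, while constant parameters need $O(\sqrt\kappa)$ iterations with the same samples. The cause is a conserved quantity of CG that grows under sampling noise. All bounds are non-asymptotic and hold with high probability.
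\end{abstract}

\maketitle

\let\thefootnote\relax\footnotetext{Key words: linear systems, heavy ball momentum, stochastic conjugate gradient, lower bounds, orthogonal polynomials}
\let\thefootnote\relax\footnotetext{Mathematics subject classification (2020): 65F10, 68W20, 90C25, 42C05}

\section{Introduction}

Randomized iterative methods, such as the randomized Kaczmarz method \cite{SV}, solve a large linear system while using only a small sketch of it at each step. We consider the consistent system
\[
Ax=b,\qquad A\in\mathbb{R}^{m\times n},\quad b\in\mathbb{R}^m,
\]
where $A$ has full column rank, and we write $\kappa=\sigma_{\max}^2(A)/\sigma_{\min}^2(A)$. For a sampling matrix $S$ with $B$ columns, let $f_S(x)=\frac12\|S^\top(Ax-b)\|_2^2$. We call $B$ the batch size. The stochastic heavy ball momentum (SHBM) method is
\begin{equation}\label{SHBM}
x^{k+1}=x^k-\alpha_k\nabla f_{S_k}(x^k)+\beta_k(x^k-x^{k-1}),\qquad x^{-1}=x^0 .
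\end{equation}
Momentum is meant to reduce the number of iterations per digit of accuracy from order $\kappa$ to order $\sqrt\kappa$. Constant parameters achieve this for large batches \cite{BCW,LCPP}, but they must be tuned to the extreme singular values of $A$. Bollapragada, Chen, and Ward \cite{BCW} asked whether the parameters can instead be learned adaptively.

Zeng, Han, Su, and Xie \cite{ZHSX} proposed a natural candidate. They observed that the pair $(\alpha_k,\beta_k)$ minimizing $\|x^{k+1}-A^\dagger b\|_2$ can be computed without knowing the solution. They proved that the resulting adaptive SHBM (ASHBM) method converges linearly, with a bound at least as good as that of the method without momentum. They also showed that for $S_k=I$ it is a conjugate gradient (CG) method, so that ASHBM is a stochastic CG method. Their bound does not decide whether ASHBM inherits the rate of CG.

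In this paper, we show that the answer depends on a second condition number,
\[
\omega:=\frac{n\,\sigma_{\max}^2(A)}{\|A\|_F^2}\in[1,\kappa],
\]
which is the dimension divided by the stable rank of $A$.

\subsection{Our contributions}

Let $B_*:=\sqrt\kappa\,\|A\|_F^2/\sigma^2_{\max}(A)$. Up to a constant, this is the batch size at which tuned constant parameters attain the accelerated rate \cite{LCPP,MMNK}. We take $B\ge C_0B_*$ for a constant $C_0$. We assume a moment condition on the samples, a Gaussian initial error, and a spectrum without large gaps (Section \ref{sec-ass}). The dimension must be polynomially large in $\kappa$, in $B/n+n/B$, and in the number of iterations. In this setting we prove the following.

\begin{itemize}
\item[1.] For small $\varepsilon$, the number of iterations that ASHBM takes to reduce the squared error by a factor $\varepsilon$ is, with high probability, of exact order
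\[
(\sqrt\kappa+\omega)\log(1/\varepsilon)
\]
(Theorem \ref{main} and Corollary \ref{cor-main}). Thus ASHBM is accelerated if and only if $\omega=O(\sqrt\kappa)$. The constants do not depend on the batch size.

\item[2.] When $\omega\gg\sqrt\kappa$, we locate the slowdown up to a logarithmic factor. For $B\ge n$, ASHBM converges at the rate of CG for the first $O(B/n)$ digits. After $O((B/n)\log(\kappa B/n))$ digits, the average cost of a digit is $\Omega(\omega)$ iterations.

\item[3.] We give systems and batch sizes $B<n$ for which ASHBM gains only a constant factor in $\kappa$ iterations. Tuned constant parameters gain a factor $e^{\Omega(\sqrt\kappa)}$ from the same samples (Corollary \ref{cor-sep}). Hence the minimal-error rule does not solve the problem of \cite{BCW} in general.
\end{itemize}

The proof has two steps. First, the sampling noise excites the whole spectrum at every iteration, and an inequality for orthogonal polynomials then determines the adaptive step-size and damping up to constant factors. Second, three inner products obey a scalar recursion. A combination of them is identically zero for CG, and we bound its growth under noise from both sides.

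\subsection{Related work}

\subsubsection{Heavy ball momentum with constant parameters}
Loizou and Richt\'arik \cite{LR} proved linear convergence of SHBM for linear systems. For row sampling, the accelerated rate was obtained in \cite{BCW} with batches of order $\kappa B_*\log n$. Lee et al.\ \cite{LCPP} identified the threshold $B_*$ for high-dimensional orthogonally invariant data. Morwani et al.\ \cite{MMNK} showed that this threshold is necessary for Gaussian data with any spectrum. See also \cite{GD} for the speedup of classical momentum with the batch size. In these analyses the parameters are fixed, so the iteration is linear.

\subsubsection{Adaptive parameters}
The deterministic minimal-error rule was studied in \cite{GTD}. Stochastic variants and longer memories appear in \cite{Rie,ZHSX,LW,SHX}. To our knowledge, the order of the complexity of ASHBM in the accelerated regime has not been determined before. Collins-Woodfin et al.\ \cite{CW} showed that, without momentum, exact line search can be much slower than the Polyak step-size in high dimension. Our lower bound is in a similar spirit, but it concerns momentum and persists for large batches.

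\subsubsection{Perturbed conjugate gradient methods}
ASHBM is the flexible CG method with one stored direction, applied to $AA^\top y=b$ with the variable preconditioner $S_kS_k^\top$. Upper bounds for nearly constant preconditioners are given in \cite{GY,Not}. The closest negative results are due to Knyazev and Lashuk \cite{KL}, who showed that adversarial preconditioners can slow CG to the rate of steepest descent, and to Crowder and Wolfe \cite{CrW}, who showed that a wrong initial direction can destroy finite termination. Here the start is the standard one, and the perturbations are independent, unbiased, and arbitrarily small.

Potentials in the norm of $(A^\top A)^{-1}$ are familiar from accelerated Kaczmarz methods \cite{LiW}. Karimi and Vavasis \cite{KV} analyzed CG with a potential of Nesterov type. One of our three potentials follows these ideas.

\subsection{Organization}
Section 2 contains the assumptions and some lemmas. Section 3 treats constant parameters, which serve as the benchmark. Section 4 estimates the parameters of ASHBM, and Section 5 proves the main theorem. Section 6 gives examples, and Section 7 concludes.

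\section{Notation and Preliminaries}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms. Let $H=A^\top A$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. ASHBM is invariant under scaling of the system, so we assume throughout that $\lambda_1=1$. Then $\lambda_n=1/\kappa$ and $\tr H=n/\omega$. We set $e_k=x^k-A^\dagger b$, $E_k=\|e_k\|^2$, and
\[
\theta=\frac nB,\qquad \tau=1+\theta,\qquad \zeta=\frac\theta\tau=1-\frac1\tau,\qquad \nu=\frac\theta\omega=\frac{\tr H}{B}.
\]
The condition $B\ge C_0B_*$ is the same as $\nu\sqrt\kappa\le 1/C_0$.

The letters $c,C$ denote positive constants that depend only on the numbers $\Gamma$ and $h$ below and may change from line to line. We write $X\asymp Y$ for $cY\le X\le CY$. The constant $C_0$ is chosen last, sufficiently large in terms of $\Gamma$ and $h$. The integer $K\ge1$ is the number of iterations under consideration.

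\subsection{The sampling and the spectrum}\label{sec-ass}

\begin{assumption}\label{A1}
The sampling matrices are $S_k=B^{-1/2}[s_{k,1},\dots,s_{k,B}]$, where the $s_{k,i}$ are independent copies of a random vector $s$. The vector $\sigma=H^{-1/2}A^\top s$ satisfies $\Ex[\sigma\sigma^\top]=I$ and
\[
\big(\Ex|\sigma^\top M\sigma-\tr M|^4\big)^{1/4}\le\Gamma\|M\|_F\quad\text{for all symmetric } M.
\]
The initial error $e_0\sim N(0,I/n)$ is independent of the samples.
\end{assumption}

The moment condition holds for every $A$ if $s$ has independent centered entries with unit variance and bounded eighth moments \cite[Lemma B.26]{BS}. This covers Gaussian and Rademacher sketches.

It also covers uniform row sampling with replacement for suitable matrices. Let $s$ be a random column of $\sqrt m I$ and let $A=m^{-1/2}\Sigma H^{1/2}$, where a random row of $\Sigma\in\{\pm1\}^{m\times n}$ has $8$-wise independent unbiased entries. Then $\sigma$ is a random row of $\Sigma$, and $H$ is arbitrary.

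The scale of $e_0$ is immaterial. A Gaussian solution with $x^0=0$ is also the initialization used in the experiments of \cite{ZHSX}.

\begin{assumption}\label{A2}
We have $\kappa\ge8$, and there are $h\in(0,1]$ and $R\ge C_0K^2$ with the following property. Every open interval $J\subset[2/\kappa,1/2]$ of length $|J|\ge1/R$ contains at least $h|J|\tr H$ eigenvalues of $H$.
\end{assumption}

This assumption constrains only about a fraction $1/\omega$ of the eigenvalues. Section \ref{sec-ex} gives examples ranging from $\omega\asymp1$ to $\omega\asymp\kappa$.

\subsection{Some useful lemmas}

Let $\xi_k=H^{1/2}e_k/\|H^{1/2}e_k\|$, or any fixed unit vector if $e_k=0$. Put $\sigma_{k,i}=H^{-1/2}A^\top s_{k,i}$ and
\[
\gamma_{-1}=e_0,\qquad \gamma_k=\frac1{\sqrt{nB}}\sum_{i=1}^B(\sigma_{k,i}\sigma_{k,i}^\top-I)\xi_k\quad(k\ge0).
\]
Then
\begin{equation}\label{grad}
\nabla f_{S_k}(x^k)=\|H^{1/2}e_k\|\,H^{1/2}\big(\xi_k+\sqrt\theta\,\gamma_k\big).
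\end{equation}

\begin{lemma}\label{L-noise}
Suppose that Assumption \ref{A1} holds. Conditionally on the past, for $k\ge-1$ and symmetric $M$,
\[
\Ex\gamma_k=0,\qquad \Ex[\gamma_k\gamma_k^\top]\preceq\frac CnI,\qquad
\Ex\Big(\gamma_k^\top M\gamma_k-\frac{\tr M}n\Big)^2\le\frac{C\|M\|^2}{\min\{n,B\}}.
\]
\end{lemma}
\begin{proof}
The Gaussian case $k=-1$ is immediate. For $k\ge0$, drop the index $k$, let $\|M\|\le1$, and put $t=\langle\sigma,\xi\rangle$ and $\psi=t\sigma-\xi$. Then $\Ex\psi=0$. Applying Assumption \ref{A1} to the symmetric part of $v\xi^\top$ gives $\Ex\langle\psi,v\rangle^2\le\Gamma^2\|v\|^2$. This proves the first two claims.

Applying it to $vv^\top$ gives $\Ex\langle\sigma,v\rangle^8\le C\|v\|^8$. By the Cauchy--Schwarz inequality, the bracket in
\[
\psi^\top M\psi=t^2\tr M+\big[t^2(\sigma^\top M\sigma-\tr M)-2t\langle\sigma,M\xi\rangle+\xi^\top M\xi\big]
\]
has $L^2$ norm at most $C\sqrt n$. Also $\Ex t^2=1$ and $\Ex t^4\le C$. Hence $(nB)^{-1}\sum_i\psi_i^\top M\psi_i$ is within $C(n^{-1/2}+B^{-1/2})$ of $\tr M/n$ in $L^2$. The remaining part $(nB)^{-1}\sum_{i\ne j}\psi_i^\top M\psi_j$ has second moment at most $2B^2\Gamma^4n/(nB)^2=2\Gamma^4/n$.
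\end{proof}

We use the classical inequalities of Nikolskii and Markov type \cite{BE}. If $J$ is an interval with $|J|\ge1/4$ and $p$ is a real polynomial of degree at most $k$, then
\begin{equation}\label{poly}
\max_Jp^2\le4(k+1)^2\int_Jp^2,\qquad \int_J(p')^2\le Ck^4\int_Jp^2 .
\end{equation}
For $k\ge0$, let $\mathcal W_k=\operatorname{Span}\{H^{j/2}e_k,\,H^{j/2}e_{k-1}: j=-1,1,3\}$. With a small absolute constant $c_0$, set
\[
\Xi=\kappa(\theta+\theta^{-1}),\qquad\eta=c_0\,\Xi^{-2}.
\]

\begin{lemma}\label{L-event}
Under Assumptions \ref{A1} and \ref{A2}, there is an event $\mathcal E$ of probability at least $1-C(K\Xi)^8/\min\{n,B\}$ on which the following hold.
\begin{itemize}
\item[(a)] For $-1\le k\le K$, both $\|\gamma_k\|^2$ and $\omega\gamma_k^\top H\gamma_k$ lie in $[1-\eta,1+\eta]$. For $0\le k\le K$ and $v\in\mathcal W_k$, we have $|\langle\gamma_k,v\rangle|\le\eta\|v\|$.
\item[(b)] For $J=[1/4,1/2]$ and for $J=[2/\kappa,1/2]$, all real polynomials $p_0,\dots,p_K$ of degree at most $K$ satisfy
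\[
\Big\|p_0(H)H^{1/2}\gamma_{-1}+\sum_{j=1}^Kp_j(H)H\gamma_{j-1}\Big\|^2\ge\frac{h(\min J)^2}{4\omega}\sum_{j=0}^K\int_Jp_j^2 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
The space $\mathcal W_k$ is determined by the past and has dimension at most $6$. By Lemma \ref{L-noise} and Markov's inequality, (a) fails with probability at most $CK\omega^2\eta^{-2}/\min\{n,B\}$.

For (b), split $J$ into equal cells of length $l\in[1/R,2/R]$. For $\deg p\le K$, Assumption \ref{A2} and \eqref{poly} give
\begin{equation}\label{quad}
\frac1n\sum_{\lambda_i\in J}p(\lambda_i)^2\ge\frac h\omega\sum_{\text{cells}}l\min_{\text{cell}}p^2\ge\frac h\omega\Big(\int_Jp^2-2l\int_J|pp'|\Big)\ge\frac h{2\omega}\int_Jp^2 .
\end{equation}
Let $V_0$ be the space of functions $\lambda^{1/2}p(\lambda)\mathbb I_J(\lambda)$ with $\deg p\le K$, where $\mathbb I_J$ is the indicator of $J$. For $1\le j\le K$, define $V_j$ in the same way with $\lambda$ in place of $\lambda^{1/2}$. Choose a basis $\varphi_{j,0},\dots,\varphi_{j,K}$ of $V_j$ that is orthonormal for $\frac1n\sum_if(\lambda_i)g(\lambda_i)$. By \eqref{poly} and \eqref{quad}, $\sup\varphi_{j,a}^2\le CK^2\kappa^3$.

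Let $\mathcal G$ be the Gram matrix of the $(K+1)^2$ vectors $\varphi_{j,a}(H)\gamma_{j-1}$. Each entry of $\mathcal G-I$ has second moment at most $CK^4\kappa^6/\min\{n,B\}$. For equal $j$ this is the third claim of Lemma \ref{L-noise}. For different $j$ it follows from the second claim, by conditioning on the past of the later vector. Hence $\|\mathcal G-I\|_F\le1/2$ except with probability $CK^8\kappa^6/\min\{n,B\}$. To obtain (b), apply the projection $\mathbb I_J(H)$ to the vector on its left side, and use $\mathcal G\succeq I/2$ and \eqref{quad}.
\end{proof}

Part (b) holds for all polynomials at once, so it applies to polynomials that depend on the whole run. The next lemma follows from Carmona's formula in the spectral theory of Jacobi matrices \cite{Car,Sim}. We include a proof. Its useful feature is that the $a_i$ and the earlier $d_i$ do not appear in the bound.

\begin{lemma}\label{L-carmona}
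Let $j<k$, $a_j,\dots,a_{k-1}\in\mathbb R$, $d_{j+1},\dots,d_k>0$, and $\mu_{j+1},\dots,\mu_{k-1}>0$. Define polynomials by $P_{j,j-1}=0$, $P_{j,j}=1$, and
\[
d_{i+1}P_{j,i+1}(\lambda)=(a_i-\lambda)P_{j,i}(\lambda)-\mu_id_iP_{j,i-1}(\lambda)\qquad(j\le i<k).
\]
Then for every bounded interval $J$,
\[
\int_J\big(P_{j,k-1}^2+P_{j,k}^2\big)\ge\frac{|J|^2}{\pi d_k}\prod_{i=j+1}^{k-1}\mu_i .
\]
\end{lemma}
\begin{proof}
Put $\mathfrak r_k=\mathrm id_k$, where $\mathrm i^2=-1$. Going downward in $i$, put $\mathfrak m_i=(a_i-\lambda-\mathfrak r_{i+1})^{-1}$ for $j\le i<k$ and $\mathfrak r_i=\mu_id_i^2\mathfrak m_i$ for $j<i<k$. By induction, each $\mathfrak m_i$ is a rational function with no pole and with positive imaginary part on $\{\operatorname{Im}\lambda\ge0\}$, and $\mathfrak m_i=-1/\lambda+O(|\lambda|^{-2})$ at infinity. Cauchy's theorem on large half-discs gives $\int_{\mathbb R}\operatorname{Im}\mathfrak m_j=\pi$.

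For real $\lambda$ we have $\operatorname{Im}\mathfrak m_i=|\mathfrak m_i|^2\operatorname{Im}\mathfrak r_{i+1}$. Consider the tridiagonal matrix with diagonal $a_j-\lambda,\dots,a_{k-1}-\lambda$ and off-diagonal products $\mu_id_i^2$, and subtract $\mathrm id_k$ from its last diagonal entry. Elimination from the bottom shows that its determinant is $\prod_{i=j}^{k-1}\mathfrak m_i^{-1}$. The recurrence shows that it is also $d_{j+1}\cdots d_k(P_{j,k}-\mathrm iP_{j,k-1})$. Therefore
\[
\operatorname{Im}\mathfrak m_j=\frac{\mu_{j+1}\cdots\mu_{k-1}}{d_k\,(P_{j,k-1}^2+P_{j,k}^2)} .
\]
The claim follows from $|J|^2\le\int_J\operatorname{Im}\mathfrak m_j\cdot\int_J(\operatorname{Im}\mathfrak m_j)^{-1}$.
\end{proof}

\section{The method with constant parameters}

We first check that acceleration is possible at the batch sizes we consider, whatever the value of $\omega$. This is the analogue of a result in \cite{LCPP} for our sampling model.

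\begin{prop}\label{tuned}
Suppose that Assumption \ref{A1} holds and $B\ge C_0B_*$. Then \eqref{SHBM} with $\alpha_k=1$ and $\beta_k=\beta:=(1-\frac1{2\sqrt\kappa})^2$ satisfies
\[
\Ex\|e_k\|^2\le Ce^{-k/(2\sqrt\kappa)}\,\Ex\|e_0\|^2 .
\]
\end{prop}
\begin{proof}
For $\lambda\in[1/\kappa,1]$ write $1+\beta-\lambda=2\sqrt\beta\cos t$. Then
\[
4\beta\sin^2t=\big(\lambda-(1-\sqrt\beta)^2\big)\big((1+\sqrt\beta)^2-\lambda\big)\ge c\lambda,\qquad|\cos t-\sqrt\beta|\le C\sqrt\lambda .
\]
Define the polynomials
\[
Q_k=\beta^{k/2}\frac{\sin(k+1)t}{\sin t},\qquad P_k=Q_k-\beta Q_{k-1}=\beta^{k/2}\Big(\cos kt+(\cos t-\sqrt\beta)\frac{\sin kt}{\sin t}\Big).
\]
They satisfy $P_k^2+\lambda Q_k^2\le C\beta^k$. By \eqref{grad},
\[
e_k=P_k(H)e_0-\sqrt\theta\sum_{j<k}\|H^{1/2}e_j\|\,Q_{k-1-j}(H)H^{1/2}\gamma_j ,
\]
and the terms are uncorrelated. Let $F_j=\Ex\|H^{1/2}e_j\|^2$ and $X_k=1+\theta\sum_{j<k}\beta^{-j}F_j$. Lemma \ref{L-noise} gives $\Ex\|e_k\|^2\le C\beta^kX_k$ and $F_k\le C\beta^kX_k/\omega$. Thus $X_{k+1}\le(1+C\nu)X_k$. The result follows since $\beta\le e^{-1/\sqrt\kappa}$, $\nu\le1/(C_0\sqrt\kappa)$, and $\Ex\|e_0\|^2=1$.
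\end{proof}

\section{The method with adaptive parameters}

From now on, $x^k$ denotes the ASHBM iterates \cite[Algorithm 3]{ZHSX}. That is, $x^{k+1}$ is the orthogonal projection of $A^\dagger b$ onto
\[
x^k+\operatorname{Span}\{\nabla f_{S_k}(x^k),\,x^k-x^{k-1}\}.
\]
In \cite{ZHSX}, the matrix $S_k$ is redrawn if $S_k^\top(Ax^k-b)=0$. We define $\gamma_k$ from the first draw, and we will see that no redraw occurs on $\mathcal E$.

\subsection{An equivalent form of ASHBM}

Let
\[
\phi_k=\|S_k^\top(Ax^k-b)\|^2=\langle\nabla f_{S_k}(x^k),e_k\rangle,\qquad v_k=\nabla f_{S_k}(x^k)/\phi_k .
\]
We use a rescaling of the CG form in \cite[Section 5.1]{ZHSX}. Set $w_0=0$, $\mu_0=1$, and $\mu_k=\langle v_k,w_k\rangle/\|w_k\|^2$ for $k\ge1$. Then ASHBM is
\begin{equation}\label{EF}
w_{k+1}=\mu_kw_k-v_k,\qquad\delta_k=\|w_{k+1}\|^{-2},\qquad e_{k+1}=e_k+\delta_kw_{k+1}.
\end{equation}
Indeed, $\langle v_k,e_k\rangle=1$ and $w_{k+1}\perp w_k$. If $w_k\perp e_k$, then $\langle w_{k+1},e_k\rangle=-1$. So $e_{k+1}$ is orthogonal to $w_{k+1}$ and to $w_k$, and hence to $v_k$. This identifies \eqref{EF} with the projection and gives
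\begin{equation}\label{ids}
\langle w_k,e_k\rangle=0,\quad\langle v_k,e_{k+1}\rangle=0,\quad E_{k+1}=E_k-\delta_k,\quad\|w_{k+1}\|\le\|v_k\| .
\end{equation}
For $k\ge1$ we have $\mu_k=\langle v_k,e_k-e_{k-1}\rangle$, that is,
\begin{equation}\label{damp}
1-\mu_k=\langle v_k,e_{k-1}\rangle .
\end{equation}
The parameters in \eqref{SHBM} are $\alpha_k=\delta_k/\phi_k$ and $\beta_k=\mu_k\delta_k/\delta_{k-1}$. For CG one has $\mu_k=1$, so $1-\mu_k$ is the damping caused by the noise.

In the rest of this section we assume $B\ge C_0B_*$ and work on $\mathcal E$. Suppose that $k\le K$ and $e_k\ne0$. By \eqref{grad},
\[
t_k:=\phi_k/\|H^{1/2}e_k\|^2=1+\sqrt\theta\langle\gamma_k,\xi_k\rangle,\qquad|t_k-1|\le\sqrt\theta\,\eta\le0.01 .
\]
So $\phi_k>0$ and there is no redraw. Put $q_k=H^{1/2}e_k/\sqrt{\phi_k}$ and $\theta_k=\theta/t_k$. Then
\begin{equation}\label{vk}
v_k=\frac{H^{1/2}(q_k+\sqrt{\theta_k}\,\gamma_k)}{\sqrt{\phi_k}},\qquad\|q_k\|^2=\frac1{t_k},\qquad\nu_k:=\theta_k\gamma_k^\top H\gamma_k\in[0.9\nu,1.1\nu].
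\end{equation}
The vector $H^{-1/2}e_{k+1}$ is a nonzero multiple of $\gamma_k$ plus an element of $\mathcal W_k$. Since $\gamma_k\notin\mathcal W_k$ by Lemma \ref{L-event}(a), we get $e_{k+1}\neq0$. By induction, \eqref{vk} holds for all $k\le K$.

\subsection{Estimates for the parameters}

The following theorem says that the step-size is always of order one and the damping is always of order $\nu$. In particular, ASHBM never takes the very long steps by which CG can remove a small eigenvalue at once.

\begin{theorem}\label{T-par}
On $\mathcal E$, for $1\le k\le K$,
\[
\phi_{k-1}\asymp\delta_{k-1}\asymp\phi_k,\qquad1-\mu_k\asymp\nu,\qquad\mu_k\ge\tfrac12 .
\]
\end{theorem}
\begin{proof}
\emph{Step 1: a three-term recurrence.} We may assume $\nu\le0.01$. By \eqref{ids} and \eqref{vk}, $\phi_k/\delta_k\le\phi_k\|v_k\|^2\le(\|q_k\|+\sqrt{\nu_k})^2$. Also $\|H^{1/2}e_k\|\le\|H^{1/2}e_{k-1}\|+\sqrt{\delta_{k-1}}$. Hence
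\begin{equation}\label{easy}
\phi_k\le2\delta_k\quad(0\le k\le K),\qquad\phi_k\le7\delta_{k-1}\quad(1\le k\le K).
\end{equation}
Let $d_k=\sqrt{\phi_{k-1}\phi_k}/\delta_{k-1}$, so that $0<d_k\le4$. Multiply $v_k=\mu_kw_k-w_{k+1}$ by $\sqrt{\phi_k}H^{1/2}$ and use $w_{k+1}=(e_{k+1}-e_k)/\delta_k$. For $k<K$ this gives
\begin{equation}\label{three}
d_{k+1}q_{k+1}=(a_kI-H)q_k-\mu_kd_kq_{k-1}-\sqrt{\theta_k}\,H\gamma_k,
\end{equation}
where $a_k=\mu_k\phi_k/\delta_{k-1}+\phi_k/\delta_k$. For $k=0$ the terms containing $\mu_0$ are absent.

\emph{Step 2: the damping.} By \eqref{damp} and \eqref{vk},
\[
1-\mu_k=\frac{\delta_{k-1}}{\phi_k}\Big(d_k\langle q_k,q_{k-1}\rangle+d_k\sqrt{\theta_k}\langle\gamma_k,q_{k-1}\rangle\Big).
\]
The second term in parentheses is $O(\sqrt\theta\eta)$, because $q_{k-1}\in\mathcal W_k$. By \eqref{three}, $d_kq_k=f-\sqrt{\theta_{k-1}}H\gamma_{k-1}$, where $f\in\mathcal W_{k-1}$ and $\|f\|\le d_k\|q_k\|+\sqrt{\nu_{k-1}}\le5$. The identity $\langle v_{k-1},e_k\rangle=0$ now gives
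\[
d_k\langle q_k,q_{k-1}\rangle=-\sqrt{\theta_{k-1}}\langle\gamma_{k-1},d_kq_k\rangle=\nu_{k-1}+O(\sqrt\theta\eta).
\]
The implied constants are absolute, and $\sqrt\theta\eta\le c_0\nu$. For small $c_0$ it follows that $(1-\mu_k)\phi_k/\delta_{k-1}\in[\nu/2,2\nu]$. With \eqref{easy}, we obtain
\begin{equation}\label{mu}
\nu/14\le1-\mu_k\le4\nu/d_k^2 .
\end{equation}

\emph{Step 3: a lower bound on $d_k$.} We argue by induction on $k\ge1$, assuming that $\mu_1,\dots,\mu_{k-1}\ge1/2$. In terms of the polynomials of Lemma \ref{L-carmona}, the solution of \eqref{three} is
\[
q_i=\phi_0^{-1/2}P_{0,i}(H)H^{1/2}\gamma_{-1}-\sum_{j=1}^i\frac{\sqrt{\theta_{j-1}}}{d_j}P_{j,i}(H)H\gamma_{j-1}\qquad(i\le k).
\]
Here $\phi_0\le2/\omega$ and $\theta_{j-1}\ge\theta/2$. Apply Lemma \ref{L-event}(b) with $J=[1/4,1/2]$ to $q_{k-1}$ and to $q_k$, and then apply Lemma \ref{L-carmona}. With $\Pi_j=\mu_{j+1}\cdots\mu_{k-1}$, we get
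\[
3\ge\|q_{k-1}\|^2+\|q_k\|^2\ge\frac{h}{2048\,\pi d_k}\Big(\Pi_0+\sum_{j=1}^{k-1}\frac\nu{d_j^2}\,\Pi_j\Big).
\]
By \eqref{mu}, $\nu\Pi_j/d_j^2\ge\frac14(1-\mu_j)\Pi_j=\frac14(\Pi_j-\Pi_{j-1})$. The sum telescopes, and the expression in parentheses is at least $\Pi_{k-1}/4=1/4$. Thus $d_k\ge10^{-5}h$. For large $C_0$, \eqref{mu} gives $\mu_k\ge1/2$, which closes the induction.

Finally, the ratios $\phi_{k-1}/\delta_{k-1}$ and $\phi_k/\delta_{k-1}$ are bounded above by \eqref{easy}, and their product is $d_k^2\ge c$. So both are of order one, and \eqref{mu} gives $1-\mu_k\asymp\nu$.
\end{proof}

\subsection{Reduction to a scalar recursion}

Write $\langle x,x'\rangle_*=x^\top H^{-1}x'$, and let $\|\cdot\|_*$ be the associated norm. Define
\[
u_k=\frac{\|e_k\|_*^2}{E_k},\quad z_k=\langle e_k,w_{k+1}\rangle_*,\quad y_k=E_k\|w_{k+1}\|_*^2,\quad\rho_k=\frac{\delta_k}{E_k},\quad\chi_k=\frac{E_k}{\phi_k}.
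\]
Note that $E_{k+1}=(1-\rho_k)E_k$. When we discuss the step from $k$ to $k+1$, the letters $u,z,y,\rho$ carry the index $k$. The letters $u',z',y',\mu,\chi$, and the factors $r,\tilde r$ below, carry the index $k+1$.

\begin{prop}\label{P-scalar}
On $\mathcal E$, there are numbers $r_k,\tilde r_k\in[1-\zeta/12,1+\zeta/12]$ such that $z_0=-r_0\chi_0$, $y_0=\tau\tilde r_0\chi_0$, and, for $0\le k<K$,
\begin{equation}\label{scalar}
\begin{aligned}
u'&=u+\rho(u'+2z+\rho y),\\
z'&=\mu(z+\rho y)-r\chi,\\
y'&=\mu^2(1-\rho)y+\tau\tilde r\chi .
\end{aligned}
\end{equation}
Moreover, $\chi_0\ge\omega/2$. For $k\le K$ we have $u_k\le\kappa$, $z_k^2\le u_ky_k$, and $y_k\le C\kappa^2$. For $k<K$ we have
\begin{equation}\label{side}
(z+\rho y)^2\le u'y,\qquad1-\rho\ge c,\qquad\rho\chi\asymp1,\qquad y'\asymp y .
\end{equation}
\end{prop}
\begin{proof}
The first line of \eqref{scalar} is the expansion of $\|e_k+\delta_kw_{k+1}\|_*^2/E_k$. By \eqref{vk} and $\langle w_k,e_k\rangle=0$,
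\begin{align*}
\langle e_k,v_k\rangle_*&=\chi_k+\sqrt{\theta_k/\phi_k}\,\langle\gamma_k,H^{-1/2}e_k\rangle=\chi_k\big(1+O(\eta\sqrt{\theta\kappa})\big),\\
\langle w_k,v_k\rangle_*&=\sqrt{\theta_k/\phi_k}\,\langle\gamma_k,H^{-1/2}w_k\rangle=O(\eta\sqrt{\theta\kappa})/\phi_k,\\
\|v_k\|_*^2&=\|\xi_k+\sqrt\theta\gamma_k\|^2/(t_k\phi_k)=\tau\big(1+O(\eta+\eta\sqrt\theta)\big)/\phi_k .
\end{align*}
Here we used Lemma \ref{L-event}(a), $\chi_k\ge1/2$, and $\phi_k\|w_k\|^2\le7$. The implied constants are absolute, and $\eta(1+\sqrt{\theta\kappa})\le c_0\zeta$. Insert these estimates into $w_{k+1}=\mu_kw_k-v_k$, and note that
\[
\langle e_{k+1},w_{k+1}\rangle_*=z+\rho y,\qquad E_{k+1}\|w_{k+1}\|_*^2=(1-\rho)y .
\]
For small $c_0$, this gives the initial values and the other two lines of \eqref{scalar}.

The bounds on $z_k^2$ and $(z+\rho y)^2$ are the Cauchy--Schwarz inequality, and $u_k\le\|H^{-1}\|=\kappa$. Lemma \ref{L-event}(a) gives $\chi_0\ge\omega/2$, and \eqref{easy} gives $y_k\le2\kappa\chi_k\le C\kappa^2$. By Theorem \ref{T-par}, $\delta_k\le C\phi_{k+1}\le CE_{k+1}$, so $1-\rho\ge c$. The same theorem then gives $\chi_k\asymp\chi_{k+1}\asymp1/\rho_k$. Since $y_k\ge\tau\chi_k/2$, the third line of \eqref{scalar} gives $y'\asymp y$.
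\end{proof}

\begin{remark}\label{R-cons}
For CG, \eqref{scalar} holds with $\mu=\tau=r=\tilde r=1$. Then $y+z$ is conserved and equals zero, so $y=-z\le\sqrt{\kappa y}$ and $y\le\kappa$. The proof of Theorem \ref{main}(iii) shows that a bound $y\le C\kappa$ implies acceleration. Sampling noise adds about $\theta\chi$ to $y+z$ at each step, and the damping removes only a fraction of order $\nu=\theta/\omega$ of $y$ and $z$. Both effects are proportional to $1/B$, so their balance does not depend on $B$.
\end{remark}

\section{Convergence analysis}

Let $\ell_k=\log(E_0/E_k)$ be the progress made in $k$ iterations. By \eqref{side}, on $\mathcal E$,
\begin{equation}\label{ell}
\sum_{j<k}\rho_j\le\ell_k\le C\sum_{j<k}\rho_j\qquad(k\le K).
\end{equation}
The progress possible before the slowdown is bounded in terms of
\[
D=\Big(1+\frac Bn\Big)\log\Big(\frac{2\kappa}\omega\Big(1+\frac Bn\Big)\Big)+\frac Bn\log\kappa .
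\]

\begin{theorem}\label{main}
Suppose that Assumptions \ref{A1} and \ref{A2} hold and that $B\ge C_0B_*$. With probability at least
\begin{equation}\label{prob}
1-\frac{C\,\big(K\kappa\,(n/B+B/n)\big)^8}{\min\{n,B\}},
\end{equation}
the ASHBM iterates satisfy the following for all $k\le K$.
\begin{itemize}
\item[(i)] If $\omega\ge C_0\sqrt\kappa$, then $\ell_k\le C(k/\omega+D)$.
\item[(ii)] $\ell_k\le C(k/\sqrt\kappa+\log\kappa)$.
\item[(iii)] $k\le C(1+\ell_k)\min\big\{\sqrt\kappa+\omega,\ \sqrt\kappa\,e^{Cn\ell_k/B}\big\}$.
\end{itemize}
The constants $C_0$ and $C$ depend only on $\Gamma$ and $h$.
\end{theorem}
\begin{proof}
We work on $\mathcal E$. For $a\in[1/2,3/2]$ let $L_a=z+ay/\tau$. Its initial value is $(a\tilde r_0-r_0)\chi_0$. By \eqref{scalar},
\begin{equation}\label{La}
L_a'-L_a=(a\tilde r-r)\chi+(1-a/\tau)\rho y-\mathcal D,
\end{equation}
where $\mathcal D=(1-\mu)\big[a(1+\mu)(1-\rho)y/\tau+z+\rho y\big]$. Let $T=\kappa+y/\tau^2$. Since $1-\mu\asymp\nu$, $1-\rho\ge c$, and $|z+\rho y|\le\sqrt{\kappa y}$, we have
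\begin{equation}\label{Dbd}
\tau\nu(cT-C\kappa)\le\mathcal D\le C\nu\big(y/\tau+\sqrt{\kappa y}\big).
\end{equation}

\emph{Proof of (i).} Let $G=L_{1+\zeta/2}+\zeta u/12$ and $W=y+u'$. For $a=1+\zeta/2$ we have $a\tilde r-r\ge\zeta/4$ and $1-a/\tau\ge\zeta/2$. In particular $G_0\ge\zeta\omega/8$. By \eqref{side},
\[
u'+2z+\rho y\ge u'-2\sqrt{u'y}-y\ge u'/2-3y .
\]
Hence \eqref{scalar}, \eqref{La}, and \eqref{Dbd} give
\[
G'-G\ge\frac\zeta4\chi+\frac\zeta{24}\rho W-C\nu\big(W/\tau+\sqrt{\kappa W}\big).
\]
Now $\nu=\zeta\tau/\omega$ and $\chi+\rho W\ge2\sqrt{\rho\chi W}\ge c\sqrt W$. Also
\begin{equation}\label{small}
\tau\sqrt\kappa/\omega=\sqrt\kappa/\omega+\nu\sqrt\kappa\le2/C_0 .
\end{equation}
For large $C_0$, the term containing $\sqrt{\kappa W}$ can therefore be absorbed, and
\begin{equation}\label{Ginc}
G'-G\ge\zeta\big(c\rho W+c\sqrt W-CW/\omega\big).
\end{equation}

Define the increasing function
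\[
\Lambda(g)=\begin{cases}g,&0<g\le\kappa,\\ g^2/\kappa,&\kappa\le g\le\tau\kappa,\\ \tau g,&g\ge\tau\kappa,\end{cases}
\]
so that $\Lambda(g)=\max\{g,\min\{\tau g,g^2/\kappa\}\}$. From $y'\asymp y$ and $|z'|\le\sqrt{u'y'}$ we get $G'\le C(W/\tau+\sqrt{u'W})$. Since $u'\le\min\{W,\kappa\}$, this implies $W\ge c\Lambda(G')$ whenever $G'>0$.

Fix $c_1>0$ such that the last two terms of \eqref{Ginc} have a nonnegative sum for $W\le c_1\omega^2$. Suppose that $G>0$. There are two cases.
\begin{itemize}
\item If $W\le c_1\omega^2$, then $G'-G\ge c\zeta\rho W$. So $G'>0$ and $G'-G\ge c\zeta\rho\,\Lambda(G')$.
\item If $W>c_1\omega^2$, then $W\ge c_1C_0^2\tau^2\kappa/4$ by \eqref{small}. For large $C_0$ this gives $y\ge W/2$ and $G'\ge y'/\tau-\sqrt{\kappa y'}\ge cW/\tau\ge\tau\kappa$. So $G'>0$ and $\Lambda(G')=\tau G'\asymp W$.
\end{itemize}
Thus $G$ stays positive, and in both cases $(G'-G)/\Lambda(G')\ge\zeta(c\rho-C/\omega)$. Since $\Lambda$ is increasing,
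\[
\int_G^{G'}\frac{dg}{\Lambda(g)}\ge\frac{G'-G}{\Lambda(G')}\ge\zeta\Big(c\rho-\frac C\omega\Big).
\]
Sum over the first $k$ steps, and use $G_0\ge\zeta\omega/8$ and $G_k\le C\kappa^2$:
\[
\zeta\Big(c\sum_{j<k}\rho_j-\frac{Ck}\omega\Big)\le\int_{\zeta\omega/8}^{C\kappa^2}\frac{dg}{\Lambda(g)}\le\log\frac{8\kappa}{\zeta\omega}+1+\frac{\log(C\kappa)}\tau .
\]
Since $1/\zeta=1+B/n$ and $1/(\zeta\tau)=B/n$, part (i) follows from \eqref{ell}.

\emph{Proof of (ii).} By \eqref{SHBM}, \eqref{grad}, and induction, $H^{1/2}e_k$ has the form in Lemma \ref{L-event}(b), with $\deg p_0\le k$ and $p_0(0)=1$. Take $J=[2/\kappa,1/2]$. The extremal property of Chebyshev polynomials gives
\[
\max_J|p_0|\ge\Big(\frac{\sqrt\kappa-2}{\sqrt\kappa+2}\Big)^k\ge e^{-Ck/\sqrt\kappa}.
\]
By Lemma \ref{L-event}(b) and \eqref{poly}, $E_k\ge\|H^{1/2}e_k\|^2\ge c\kappa^{-3}(k+1)^{-2}e^{-Ck/\sqrt\kappa}$. Now use $E_0\le2$ and $k+1\le\sqrt\kappa\,e^{k/\sqrt\kappa}$.

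\emph{Proof of (iii).} We use two more potentials. The first shows that the method progresses at a rate of at least $T^{-1/2}/\tau$. Let $P=\kappa+u+2L_{3/4}/\tau$. Since $u+2z/\tau+y/\tau^2\ge0$, we have $P\ge\kappa$ and $P\asymp T$. Also $\frac34\tilde r-r\le-\frac1{10}$, and so $P_0\le2\kappa$. By \eqref{scalar} and \eqref{side},
\[
u'-u=\rho\big(u'+z+(z+\rho y)\big)\le\rho(\kappa+2\sqrt{\kappa y})\le3\tau\rho T .
\]
Together with \eqref{La} and \eqref{Dbd}, this gives
\[
P'-P\le C\tau\rho T-\frac{\chi}{5\tau}+C\nu\kappa .
\]
We have $\chi/\tau+\tau\rho T\ge c\sqrt T$ and $\nu\kappa\le\sqrt T/C_0$. So $P'-P\le C\tau\rho T-c\sqrt T$ for large $C_0$, and $\log(P'/P)\le C\tau\rho-cT^{-1/2}$. Summing gives
\begin{equation}\label{up1}
\sum_{j<k}T_j^{-1/2}\le C(1+\tau\ell_k).
\end{equation}

The second potential limits the growth of $T$. Let $Q=L_{1-\zeta/2}/\tau$, so that $T/4-2\kappa\le Q\le2T$. For $a=1-\zeta/2$ we have $a\tilde r-r\le0$ and $1-a/\tau\le2\zeta$. Hence $Q_0\le0$. By \eqref{La} and \eqref{Dbd}, there are constants $c_2\in(0,1]$ and $C_2>0$ with
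\[
Q'-Q\le2\theta\rho T-c_2\nu(Q-C_2\kappa).
\]
Let $F=\max\{Q-C_2\kappa,0\}$. Then $F_0=0$, $F+\kappa\asymp T$, and $F'\le(1-c_2\nu)F+2\theta\rho T$. Therefore
\[
\log\frac{F'+\kappa}{F+\kappa}\le C\theta\rho-c_2\nu\frac F{F+\kappa},
\]
and summing gives
\begin{equation}\label{up2}
\log\frac{F_k+\kappa}\kappa+c_2\nu\sum_{j<k}\frac{F_j}{F_j+\kappa}\le C\theta\ell_k .
\end{equation}

By \eqref{up2}, at most $C\omega\ell_k$ indices $j<k$ have $F_j>\kappa$. The other indices have $T_j\le C\kappa$, so by \eqref{up1} there are at most $C\sqrt\kappa(1+\tau\ell_k)$ of them. Since $\tau\sqrt\kappa=\sqrt\kappa+\omega\nu\sqrt\kappa\le\sqrt\kappa+\omega$, we obtain $k\le C(1+\ell_k)(\sqrt\kappa+\omega)$.

Finally, \eqref{up2} and the monotonicity of $\ell_j$ give $T_j\le C\kappa e^{C\theta\ell_k}$ for $j\le k$. Substitute this in \eqref{up1} and use $1+\tau\ell_k\le(1+\ell_k)e^{\theta\ell_k}$. This gives the second bound in (iii) and completes the proof.
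\end{proof}

Let $k_\varepsilon$ be the first $k$ with $\|x^k-A^\dagger b\|^2\le\varepsilon\|x^0-A^\dagger b\|^2$.

\begin{corollary}\label{cor-main}
There is $C_1=C_1(\Gamma,h)$ with the following property. Suppose that the conditions of Theorem \ref{main} hold, that $\log(1/\varepsilon)\ge C_1(D+\log\kappa)$, and that $K\ge C_1(\sqrt\kappa+\omega)\log(1/\varepsilon)$. Then, with probability at least \eqref{prob},
\[
k_\varepsilon\asymp(\sqrt\kappa+\omega)\log(1/\varepsilon).
\]
\end{corollary}
\begin{proof}
By (iii), every $k\le K$ with $\ell_k<\log(1/\varepsilon)$ satisfies $k\le C(\sqrt\kappa+\omega)\log(1/\varepsilon)$. This gives $k_\varepsilon\le K$ and the upper bound. For the lower bound, use (i) if $\omega\ge C_0\sqrt\kappa$ and (ii) otherwise. In both cases $\ell_k\le C(k/(\sqrt\kappa+\omega)+D+\log\kappa)$. Now take $k=k_\varepsilon$.
\end{proof}

\begin{remark}
Since $\sqrt\kappa+\omega=\sqrt\kappa(1+n/B_*)$, ASHBM loses the factor $1+n/B_*$ against the bound of Proposition \ref{tuned}. It thus fails to be fully accelerated exactly when tuned momentum can accelerate with batches much smaller than the dimension.
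\end{remark}

\begin{remark}
Let $\omega\gg\sqrt\kappa$ and $B\ge n$. By (iii), the rate of CG holds while $\ell_k=O(B/n)$. By (i), it has been lost once $\ell_k$ exceeds a large multiple of $D$, and $D\le C(B/n)\log(\kappa B/n)$. Hence, in high dimension, the limits $B/n\to\infty$ and $\varepsilon\to0$ do not commute. The slowdown also occurs at the batch size $B\asymp\kappa B_*\log n$ of \cite{BCW}, because \eqref{prob} allows $B/n$ and $K$ to grow logarithmically with $n$.
\end{remark}

\section{Examples}\label{sec-ex}

\subsection{A cluster of small singular values}
Let $n\ge\kappa^4$ and $n_1=\lfloor n/\kappa\rfloor$. Let $H$ have the eigenvalues $\kappa^{-1}+(1-\kappa^{-1})i/n_1$ for $i=1,\dots,n_1$, and let all its other eigenvalues equal $1/\kappa$. This spectrum is that of a low-rank matrix plus a small multiple of the identity.

\begin{corollary}\label{cor-sep}
Suppose that $H$ is as above, Assumption \ref{A1} holds, $\kappa\ge C$, and $Cn/\sqrt\kappa\le B\le n/\log\kappa$. With probability at least $1-C\kappa^{21}/n$, the ASHBM iterates satisfy
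\[
\|x^k-A^\dagger b\|^2\ge c\,\|x^0-A^\dagger b\|^2\qquad\text{for all }k\le\kappa .
\]
With the same sampling, the constant parameters of Proposition \ref{tuned} reduce the expected squared error by the factor $Ce^{-k/(2\sqrt\kappa)}$. The constants depend only on $\Gamma$.
\end{corollary}
\begin{proof}
We have $n/\kappa\le\tr H\le2n/\kappa$. So $\kappa/2\le\omega\le\kappa$ and $B_*\le2n/\sqrt\kappa$. An open interval $J\subset[2/\kappa,1/2]$ with $|J|\ge2/n_1$ contains at least $|J|n_1/2\ge|J|\tr H/8$ eigenvalues. Thus Assumption \ref{A2} holds with $h=1/8$, $R=n_1/2$, and $K=\lfloor\kappa\rfloor$. Moreover $D\le C$ and $1\le n/B\le\sqrt\kappa$. Apply Theorem \ref{main}(i) and Proposition \ref{tuned}.
\end{proof}

\subsection{Power-law spectra}
Fix $a\in(0,1)$, and let the eigenvalues be the equally spaced quantiles of the density proportional to $\lambda^{-1-a}$ on $[1/\kappa,1]$. For large $n$, and with constants depending on $a$, the mean eigenvalue is of order $\kappa^{-a}$ and the density is at least of that order. So $\omega\asymp\kappa^a$, and Assumption \ref{A2} holds with $h=h(a)$ and $R\to\infty$ as $n\to\infty$. Corollary \ref{cor-main} gives
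\[
k_\varepsilon\asymp\kappa^{\max\{a,1/2\}}\log(1/\varepsilon).
\]
Every exponent between those of CG and gradient descent therefore occurs.

\subsection{Uniformly distributed singular values}
The synthetic test matrices in \cite{ZHSX} have singular values distributed uniformly over an interval. For such spectra $\omega\asymp1$, and for large $n$ Assumption \ref{A2} holds with an absolute constant $h$. Corollary \ref{cor-main} then gives $k_\varepsilon\asymp\sqrt\kappa\log(1/\varepsilon)$. These spectra lie on the favourable side of the threshold, so the term $\omega$ is invisible on them.

\section{Concluding remarks}

We have shown that, in high dimension and above the critical batch size, the cost of a digit for ASHBM is of order $\sqrt\kappa+\omega$. The method matches tuned momentum when the mean eigenvalue of $A^\top A$ is at least of the order of the geometric mean of the extreme eigenvalues. Otherwise the minimal-error rule supplies too little damping, and a larger batch reduces the damping in the same proportion as the noise.

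Our analysis has limits. It does not cover batches below $C_0B_*$, arbitrary initial errors, or spectra with large gaps. It covers a number of iterations that is a small power of the dimension, and we have not optimized this power or the constants. It would also be valuable to learn how the term $\omega$ changes for the longer memories of \cite{Rie,SHX}.

\end{document}
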